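\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Combining Coherent Risk Measures:\\ Marginalization and Classification}
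\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several parties assess a loss with different coherent risk measures, a learning system needs a rule that merges their assessments. For precise probabilities, McConway's theorem says that only weighted averaging commutes with marginalization and preserves null events. We solve the corresponding problem for coherent risk measures, that is, for convex sets of probabilities, without assuming that the rule is continuous, monotone or Paretian. A rule that commutes with marginalization and preserves precise consensus must apply one fixed coherent risk measure to the vector of the parties' assessments. Four states suffice for this and three do not. On a finite space, losses that separate all states are an unavoidable exception. On an infinite space there is no exception, the result is stable under approximate versions of the axioms, and we obtain two further classifications. If consensus is required only on null events, the rules are exactly the suprema of averages of worst-case spectral risk measures. Those that also commute with conditioning are exactly the maxima of worst-case expectiles over a coalition, and just one of them is unanimous and symmetric.
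\end{abstract}

\section{Introduction}
A machine learning system often answers to more than one party. The hospitals in a study place different ambiguity sets around their data. A regulator and an operator disagree about the weight of rare failures. Two designers hold different views on fairness. Each of these positions can be expressed by a coherent risk measure \citep{artzner}, or equivalently by a coherent upper prevision \citep{walley91}. Training requires a single objective, so the risk measures have to be combined. Which ways of doing so are defensible?

\citet[Section 5]{fw} raised this question for law invariant risk measures and approached it with interpolation functors. They found a large family of rules, stratified by quasiconcave functions, and concluded that choosing a rule is no easier than choosing a risk measure. Their construction presupposes a base measure shared by all parties, and it supplies rules without listing all of them. In this paper we give up the shared base measure, retain the part of law invariance that still makes sense without it, and determine all rules that remain.

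The part we retain is \emph{marginalization}. Suppose that the loss of a model depends on the data only through certain features. The parties may also hold opinions about other features, but these opinions should have no effect on the combined risk of that loss. Otherwise the objective would change when an unused column is added to the data set. For a single party with a precise probability, this is essentially the demand that risk depend only on the distribution of the loss.

\subsection{Pooling and Marginalization}
For precise probabilities the consequences of this demand are classical. On a space with at least three states, a rule that commutes with marginalization and preserves null events is a weighted average \citep{mcconway,aczel}. If the rule also commutes with Bayesian updating, one party is a dictator \citep{genest}.

\citet{walley82} studied the aggregation of imprecise beliefs. \citet{stewart} showed that imprecision removes the conflict just mentioned, since the convex hull of the parties' probabilities commutes with both marginalization and updating. \citet{wagner} extended the characterization of weighted averages to event-by-event pooling of belief functions and related capacities. The closest predecessor of our first result is due to \citet{cgv}, who introduced the rules in which a set of weights is used to average the parties' sets of priors. They characterize these rules, for given parties, by a strengthened Pareto axiom that expresses aversion to disagreement. \citet{righi} takes a function of the individual risks as the starting point and studies the properties it inherits. For precise inputs, \citet{wz} extended the representation theorem of \citet{kusuoka} to several mutually singular scenarios, and \citet{wasserman} characterized the density ratio neighbourhoods of a single prior by their invariance under marginalization and updating.

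To our knowledge, no counterpart of McConway's theorem has been available for arbitrary coherent risk measures. The classical proof passes to events and then solves Cauchy's equation, and both steps break down. Upper probabilities do not determine a risk measure, and coherence supplies inequalities where additivity supplied equations. Already for a loss with three values, marginalization allows the rule to depend in any way on a tuple of planar convex sets.

\subsection{Contributions}
After fixing the setting (Section~\ref{sec:setting}), we prove three classification theorems.

First, marginalization and the preservation of precise consensus force the form
\[
F(R_1,\dots,R_n)(X)=\rho\bigl(R_1(X),\dots,R_n(X)\bigr),
\]
where $\rho$ is a coherent risk measure on the set of parties (Section~\ref{sec:unanimous}). These are the rules of \citet{cgv}, with the Pareto principle and the aversion to disagreement now obtained as conclusions. We determine exactly how many states the result needs.

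Second, on an infinite space and under McConway's own two axioms, the rules are the suprema of averages of worst-case spectral risk measures (Section~\ref{sec:kusuoka}). This is a Kusuoka representation for combination rules. Its proof uses Kusuoka's theorem, and the main new step shows that every such rule is monotone in the parties' sets of probabilities. The same step yields a stable version of the first theorem, with a constant that does not depend on the number of parties.

Third, on an infinite space the rules that commute with marginalization and conditioning are the maxima of worst-case expectiles over a coalition (Section~\ref{sec:bayes}). In Section~\ref{sec:implications} we return to the question of Fr\"ohlich and Williamson.

\section{Coherent Risk Measures and Combination Rules}
\label{sec:setting}

\subsection{Envelopes and Marginals}
Let $(\Omega,\mathcal{F})$ be a measurable space and $\cL$ the space of bounded measurable functions, called \emph{gambles}. Positive values are losses, and $\chi_A$ is the indicator of $A$. One may also identify gambles that agree almost everywhere under a base measure, in which case ``nonempty'' is to be read as ``not null'' throughout. A \emph{partition} is a finite partition of $\Omega$ into nonempty events, its \emph{cells}. The \emph{number of states} $m\in\mathbb{N}\cup\{\infty\}$ is the supremum of the number of cells. A gamble is \emph{simple} if it takes finitely many values.

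A \emph{coherent risk measure} is a functional $R:\cL\to\mR$ that is subadditive, positively homogeneous and monotone, with $R(X+c)=R(X)+c$ for constants $c$. It is $1$-Lipschitz in the supremum norm, so its values on simple gambles determine it. We have
\[
R(X)=\max_{P\in\cQ(R)}\E_P[X],
\]
where the \emph{envelope} $\cQ(R)$ consists of the finitely additive probabilities with $\E_P\le R$ \citep{walley91}. The upper and lower probabilities of $A$ are $R(\chi_A)$ and $-R(-\chi_A)$. If they coincide, $A$ has a \emph{precise} probability.

A \emph{credal set} on a finite set $S$ is a nonempty compact convex set of probability vectors on $S$. Credal sets correspond bijectively to coherent risk measures on $\mR^S$. The \emph{marginal} of $R$ on a partition $\pi$ is its restriction to the gambles that are constant on the cells. We identify the marginal with its credal set, which consists of the restrictions to $\pi$ of the members of $\cQ(R)$.

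\subsection{Spectral Risk Measures}
Let $\Phi_{0+}$ be the set of continuous concave functions $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. For $\phi\in\Phi_{0+}$ and a probability $P$, the \emph{spectral risk measure} is the Choquet integral
\begin{equation}
\label{eq:choquet}
C_{\phi,P}(X)\coloneqq\int_0^\infty\phi\bigl(P(X>t)\bigr)\,dt-\int_0^\infty\Bigl[1-\phi\bigl(1-P(X\le-t)\bigr)\Bigr]dt .
\end{equation}
Like the Choquet integral of any submodular capacity, it is coherent \citep[Section 4.7]{fs}. Since $\phi(t)\ge t$, we have $C_{\phi,P}\ge\E_P$. We write $\mu$ for Lebesgue measure on $[0,1]$, and we use the following result.

\begin{theorem}[\citealp{kusuoka,jst}]
\label{thm:kusuoka}
If $H$ is a coherent risk measure on $L^\infty([0,1],\mu)$ and $H(X)$ depends only on the distribution of $X$, then $H=\sup_{\phi\in\mathcal{Z}}C_{\phi,\mu}$ for some $\mathcal{Z}\subseteq\Phi_{0+}$.
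\end{theorem}

\subsection{Axioms for Combination Rules}
\begin{definition}
A set $\cD$ of coherent risk measures is \emph{rich} if every credal set on every partition is the marginal of a member of $\cD$. A \emph{profile} is a tuple $\bR=(R_1,\dots,R_n)\in\cD^n$. A \emph{rule} is any map $F$ from profiles to coherent risk measures on $\cL$.
\end{definition}

The set of all coherent risk measures is rich. So is the set of those on $L^\infty([0,1],\mu)$ that are suprema of expectations with densities, because a credal set $\cQ$ on $\pi$ is the marginal of $X\mapsto\max_{q\in\cQ}\sum_{A\in\pi}q_A\E_\mu[X\mid A]$. We assume that $\cD$ is rich unless we say otherwise. We write $\bR(X)$ for the vector $(R_1(X),\dots,R_n(X))$. Vectors are compared coordinatewise, and scalars are identified with constant vectors. The axioms are as follows.

\begin{description}[leftmargin=2em]
\item[M.] (Marginalization) If $R_i$ and $R_i'$ have the same marginal on a partition $\pi$ for every $i$, then $F(\bR)$ and $F(\bR')$ have the same marginal on $\pi$.
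\item[Z.] (Zero preservation) If $R_i(\chi_A)=0$ for every $i$, then $F(\bR)(\chi_A)=0$.
\item[U.] (Unanimity) If every $R_i$ gives $A$ the same precise probability $p$, then $F(\bR)(\chi_A)=p$.
\end{description}

M and Z are the axioms of \citet{mcconway}, and Z is the case $p=0$ of U. In the presence of M, axiom U follows from the more familiar requirement $F(R,\dots,R)=R$. A rule may treat different parties and different events differently, and it may use a base measure of its own.

We often use the following consequence of Z. If $X=Y$ outside an event $A$ that is null for every party, then $F(\bR)(X)=F(\bR)(Y)$, because $|X-Y|$ is bounded by a multiple of $\chi_A$.

\section{Unanimous Rules}
\label{sec:unanimous}

\begin{theorem}
\label{thm:main}
Let $m\ge4$ and let $F$ satisfy M and U. There is a unique coherent risk measure $\rho$ on $\mR^n$ such that
\begin{equation}
\label{eq:main}
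F(\bR)(X)=\rho\bigl(R_1(X),\dots,R_n(X)\bigr)
\end{equation}
for every profile and every simple gamble with fewer than $m$ values. If $m=\infty$, then \eqref{eq:main} holds for every gamble. Conversely, for every coherent $\rho$, formula \eqref{eq:main} defines a rule that satisfies M and U.
\end{theorem}

If $\mathcal{W}$ is the credal set of $\rho$, the right-hand side of \eqref{eq:main} has the envelope
\[
\Bigl\{\textstyle\sum_i w_iP_i : w\in\mathcal{W},\ P_i\in\cQ(R_i)\Bigr\}.
\]
The only freedom in the choice of a rule is therefore a fixed amount of ambiguity about the weights of the parties. We prove the theorem first for events and then for gambles.

\subsection{Upper Probabilities}
\begin{proposition}
\label{prop:events}
Let $m\ge4$. If $F$ satisfies U, and satisfies M for partitions with two cells, then there is a unique coherent risk measure $\rho$ on $\mR^n$ with $F(\bR)(\chi_A)=\rho(\bR(\chi_A))$ for all $\bR$ and $A$.
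\end{proposition}

\begin{proof}
The marginal of $R_i$ on $\{A,A^c\}$ is described by the lower and upper probabilities $l_i\le u_i$ of $A$. For $\emptyset\ne A\ne\Omega$ we can therefore write $F(\bR)(\chi_A)=h_A(l,u)$, where $h_A$ is defined for all vectors $0\le l\le u\le1$.

As in McConway's proof, $h_A$ does not depend on $A$. If $\emptyset\ne A\subsetneq B\ne\Omega$, profiles for which $B\setminus A$ is null show that $h_A=h_B$. For general $A$ and $B$, take a partition with at least three cells that contains cells $a\subseteq A$ and $b\subseteq B$. Then $h_A=h_a=h_{a\cup b}=h_b=h_B$. Call the common function $h$.

Fix a partition with four cells $a,b,c,d$. In each of the next four steps we prescribe the credal set of party $i$ on these cells and use the coherence of $F(\bR)$.

\emph{(i) If $l\le l'$ and $u\le u'$, then $h(l,u)\le h(l',u')$.} Take the segment from $(l_i,\,l_i'-l_i,\,1-l_i',\,0)$ to $(u_i,\,u_i'-u_i,\,1-u_i',\,0)$ and use $\chi_a\le\chi_{a\cup b}$.

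\emph{(ii) If $t\ge0$ is a scalar and $u+t\le1$, then $h(l+t,u+t)=h(l,u)+t$.} Take $\{(p,\,t,\,1-p-t,\,0):l_i\le p\le u_i\}$. By U, applied to $b$ and its complement, $F(\bR)(\pm\chi_b)=\pm t$. Subadditivity gives both inequalities.

\emph{(iii) If $u\le\frac12$, then $h(2l,2u)=2h(l,u)$.} Take $\{(p,\,p,\,\frac12-p,\,\frac12-p):l_i\le p\le u_i\}$. From $\chi_{a\cup b}=\chi_a+\chi_b$ we get $h(2l,2u)\le2h(l,u)$. The events $a\cup c$ and $a\cup d$ have precise probability $\frac12$ for every party. Hence the identity
\begin{equation}
\label{eq:four}
2\chi_a+1=\chi_{a\cup b}+\chi_{a\cup c}+\chi_{a\cup d}
\end{equation}
gives $2h(l,u)+1\le h(2l,2u)+\frac12+\frac12$.

\emph{(iv) If $u\le\frac12$, then $h(l+u,2u)\le2h(l,u)$.} Let $(P(a),P(b))$ range over the convex hull of $(l_i,u_i)$, $(u_i,l_i)$ and $(u_i,u_i)$, and put the remaining mass on $c$. The probabilities of $a$ and of $b$ range over $[l_i,u_i]$, and that of $a\cup b$ ranges over $[l_i+u_i,2u_i]$. Apply subadditivity.

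We can now eliminate the lower probabilities. Let $u\le\frac12$ and $l^k\coloneqq u-2^{-k}(u-l)$. By (iii) and (iv), $h(l^{k+1},u)\le h(l^k,u)$. Together with (i) and (ii), this gives for $k\ge1$
\[
h(l,u)\le h(u,u)\le h(l^k+2^{-k},\,u+2^{-k})=h(l^k,u)+2^{-k}\le h(l,u)+2^{-k}.
\]
So $h(l,u)=h(u,u)\eqqcolon\rho(u)$ for $u\le\frac12$, and by (iii) for all $u\in[0,1]^n$.

By (i) and (ii), $\rho$ is $1$-Lipschitz on $[0,\frac12]^n$, and by (iii) on $[0,1]^n$. Precise marginals with $P_i(a)=u_i/2$ and $P_i(b)=v_i/2$ show that
\[
\rho\bigl(\tfrac{u+v}2\bigr)\le\rho\bigl(\tfrac u2\bigr)+\rho\bigl(\tfrac v2\bigr)=\tfrac12\rho(u)+\tfrac12\rho(v),
\]
so $\rho$ is convex. The convex function $t\mapsto\rho(tu)$ on $[0,1]$ vanishes at $0$ and meets its chord at $\frac12$, so it is linear. Thus $\rho$ is monotone, convex, positively homogeneous and translation equivariant on the cube. It extends uniquely to a coherent risk measure on $\mR^n$, first by scaling and then by translation.
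\end{proof}

\subsection{From Events to Gambles}
Many coherent risk measures share the same upper probability, so Proposition~\ref{prop:events} says little about a single profile. Axiom M, however, links different profiles. We use one spare cell to turn a gamble into an event, one binary digit at a time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The converse is immediate. For the direct part, take $\rho$ from Proposition~\ref{prop:events}. Both sides of \eqref{eq:main} are coherent in $X$, so they agree on gambles with at most two values.

Let $X$ have $k$ values, where $3\le k<m$. Number its level sets $1,\dots,k$ so that $X$ is smallest on the first and largest on the second. Since $k<m$, a further cell, numbered $0$, can be split off one of them. For a tuple $\bQ$ of credal sets on $\{0,\dots,k\}$ and $x\in\mR^{k+1}$, let $W(\bQ,x)$ be the combined risk of $x$ under a profile with marginals $\bQ$. This is well defined by richness and M. The following two operations change neither $W$ nor the assessment of any party.
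\begin{enumerate}[label=(\alph*),nosep]
\item If $x_j=x_{j'}$, move the mass of cell $j$ to cell $j'$ in every probability vector. Here we apply M to the partition in which the two cells are merged.
\item If cell $j$ is null for every party, change $x_j$. Here we apply Z.
\end{enumerate}
By (a), we may start from a pair $(\bQ,x)$ in which cell $0$ is null. By an affine change and continuity in $x$, we may assume that $x_1=0$, that $x_2=1$, and that $x_3,\dots,x_k$ are dyadic rationals in $[0,1]$.

Suppose that $0<x_j<1$ for some $j\ge3$. Put $j'=1$ if $x_j\le\frac12$ and $j'=2$ otherwise, and let $y\coloneqq2x_j-x_{j'}\in[0,1]$. Let $\bQ'$ arise from $\bQ$ by moving half the mass of $j$ to $j'$, and let $x'$ arise from $x$ by replacing $x_j$ with $y$. The step from $(\bQ,x)$ to $(\bQ',x')$ preserves every expectation, and hence every party's assessment.

To compare the two values of $W$, let $\tilde\bQ$ arise from $\bQ$ by moving half the mass of $j$ to the spare cell $0$. Let $x^\circ,x^+,x^-$ agree with $x$ outside $\{0,j\}$, and on the cells $(0,j)$ let them take the values
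\[
(x_j,x_j),\qquad(x_{j'},y),\qquad(y,x_{j'}),
\]
respectively. Then
\begin{equation}
\label{eq:split}
W(\tilde\bQ,x^\circ)=W(\bQ,x),\qquad W(\tilde\bQ,x^+)=W(\tilde\bQ,x^-)=W(\bQ',x').
\end{equation}
Indeed, for $x^\circ$ we move the mass of $0$ back to $j$, and for $x^+$ we move it to $j'$. For $x^-$ we move the mass of $j$ to $j'$, set the value at $j$ to $y$, and move the mass of $0$ to $j$. In each case we finish by resetting the value at $0$.

Since $x^\circ=\frac12(x^++x^-)$, convexity and \eqref{eq:split} give $W(\bQ,x)\le W(\bQ',x')$. Each step halves the denominator of one coordinate, so finitely many steps lead to an indicator, for which \eqref{eq:main} holds. This proves
\begin{equation}
\label{eq:upper}
F(\bR)(X)\le\rho(\bR(X))
\end{equation}
for all profiles and all simple gambles with fewer than $m$ values.

The gamble $x^+-x^\circ$ takes at most three values, and it has mean zero under every probability vector in $\tilde\bQ$. As $m\ge4$, inequality \eqref{eq:upper} applies to it and yields $W(\tilde\bQ,x^+-x^\circ)\le\rho(0)=0$. By subadditivity and \eqref{eq:split}, $W(\bQ',x')\le W(\bQ,x)$. So every step preserves $W$, and \eqref{eq:upper} is an equality. If $m=\infty$, this covers all simple gambles, and hence all gambles by uniform approximation.
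\end{proof}

\begin{remark}
\label{rem:precise}
The theorem also holds if $\cD$ consists of the precise probabilities while the combined risk measure may be imprecise. In that case $l=u$ throughout, step (iv) is not needed, and every profile used in the proof is precise.
\end{remark}

\subsection{The Number of States}
Identity \eqref{eq:four} needs four cells, and the passage to gambles needs a spare one. Neither requirement can be removed.

\begin{proposition}
\label{prop:sharp}
Let $n=2$ and $3\le m<\infty$. There is a rule that satisfies M, U and $F(R,R)=R$ for all $R$, and that has the following property.
\begin{enumerate}[label=(\alph*),nosep]
\item If $m=3$, no coherent $\rho$ satisfies \eqref{eq:main} for all indicators.
\item If $m\ge4$, formula \eqref{eq:main} fails at some profile for every gamble with $m$ values.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:sharp}. Imprecision thus raises McConway's threshold from three states to four.

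\section{A Kusuoka Representation for Rules}
\label{sec:kusuoka}
Axiom U forbids the rule to add risk aversion of its own. We now replace it by Z, and from here on we assume $m=\infty$. For a coherent $R$ and $\phi\in\Phi_{0+}$, define the \emph{worst-case spectral risk measure}
\[
R^\phi(X)\coloneqq\sup_{P\in\cQ(R)}C_{\phi,P}(X).
\]

\begin{definition}
A rule is \emph{elementary} if it has the form
\begin{equation}
\label{eq:elementary}
E(\bR)=\sum_{j=1}^kw_j\,R_{i_j}^{\phi_j},
\end{equation}
where $w_j>0$, $\sum_jw_j=1$, $\phi_j\in\Phi_{0+}$, and $i_1,\dots,i_k$ are parties, possibly repeated.
\end{definition}

\begin{theorem}
\label{thm:general}
Let $m=\infty$. A rule $F$ satisfies M and Z if and only if there is a nonempty set $\mathfrak{E}$ of elementary rules such that
\[
F(\bR)(X)=\sup_{E\in\mathfrak{E}}E(\bR)(X)\qquad\text{for all }\bR\text{ and }X.
\]
\end{theorem}

\subsection{Sets of Distributions}
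For a simple gamble $X$, let $\cK_i$ be the set of distributions of $X$ under the members of $\cQ(R_i)$. It is a credal set on a finite subset of $\mR$. We call $\bK=(\cK_1,\dots,\cK_n)$ the \emph{law} of $(\bR,X)$. By richness, every such tuple is the law of some pair.

For later use we allow errors. We say that M holds \emph{up to $\eps$} if, under its hypothesis, the two combined risks differ by at most $\eps$ on all gambles $0\le X\le1$ that are constant on the cells. We say that Z or U holds \emph{up to $\eps$} if the equality in its conclusion holds with error at most $\eps$.

\begin{lemma}
\label{lem:law}
Let M and Z hold up to $\eps$. If $X$ and $X'$ are simple with values in $[0,1]$, and $(\bR,X)$ and $(\bR',X')$ have the same law, then $|F(\bR)(X)-F(\bR')(X')|\le7\eps$.
\end{lemma}

\begin{proof}
Let $\bK$ be the common law, and $S$ the set of values charged by some distribution in it. Choose a partition with at least $3|S|$ cells on which $X$ and $X'$ are constant. There are injections $\iota,\iota',\iota''$ from $S$ to the cells such that $X=s$ on $\iota(s)$, $X'=s$ on $\iota'(s)$, and the range of $\iota''$ is disjoint from the other two ranges. Let $Y$ equal $s$ on $\iota(s)\cup\iota''(s)$ and $0$ elsewhere, and define $Y'$ in the same way from $\iota'$ and $\iota''$. Let $\bR_\iota$ be a profile whose marginals are the images of $\bK$ under $\iota$, and similarly for $\iota'$ and $\iota''$. Consider the sequence
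\[
(\bR,X),\ (\bR_\iota,X),\ (\bR_\iota,Y),\ (\bR_{\iota''},Y),\ (\bR_{\iota''},Y'),\ (\bR_{\iota'},Y'),\ (\bR_{\iota'},X'),\ (\bR',X').
\]
Each of the seven steps either keeps the gamble and the marginals on its level sets, or changes the gamble by at most $1$ on an event that is null for every party. Each step therefore changes the combined risk by at most $\eps$.
\end{proof}

For every law $\bK$, fix a pair with that law whose gamble takes only values that are charged, and let $V(\bK)$ be its combined risk. For every tuple $\bQ$ of credal sets on a finite set $S$, fix a profile with these marginals on a partition indexed by $S$, and let $F_\bQ$ be the resulting coherent risk measure on $\mR^S$. Write $x_*\bQ$ for the law of $x\in\mR^S$. Lemma~\ref{lem:law} gives
\begin{equation}
\label{eq:V}
|F_\bQ(x)-V(x_*\bQ)|\le7\eps\qquad\text{for }x\in[0,1]^S.
\end{equation}
When $\eps=0$, rescaling removes the restriction to $[0,1]$, here and in the next lemma.

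The axioms do not say that the combined risk grows when a party becomes more cautious. The following lemma derives this from the convexity of the output. It writes a gamble as nearly the average of many gambles, each of which is more ambiguous than the original.

\begin{lemma}
\label{lem:monotone}
Let M and Z hold up to $\eps$, and let $\bK,\bK'$ be laws on $[0,1]$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\cK_i\subseteq\cK_i'$ for all $i$, then $V(\bK)\le V(\bK')+14\eps$.
\item If $\eps=0$, then $V(\bK)$ is the supremum of $V(\mathcal{P}_1,\dots,\mathcal{P}_n)$ over all polytopes $\mathcal{P}_i\subseteq\cK_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the finite set $S\subset[0,1]$ carry all the distributions, and let $N\ge2$. On $S\times S\times\{1,\dots,N\}$ define
\[
x_0(s,s',k)\coloneqq s,\qquad
x_j(s,s',k)\coloneqq\begin{cases}s'&k=j,\\ s&k\ne j,\end{cases}\qquad j=1,\dots,N.
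\]
Then $x_0\le\frac1N\sum_{j=1}^Nx_j+\frac1N$. For any tuple $\bT$ of credal sets on this space, the coherence of $F_\bT$ and \eqref{eq:V} give
\begin{equation}
\label{eq:average}
V\bigl((x_0)_*\bT\bigr)\le\frac1N\sum_{j=1}^NV\bigl((x_j)_*\bT\bigr)+\frac1N+14\eps .
\end{equation}

(a) Take $\cT_i=\conv\{P\otimes P'\otimes\delta_k:P\in\cK_i,\ P'\in\cK_i',\ 1\le k\le N\}$. The distributions of $x_0$ form the set $\cK_i$. For $j\ge1$, those of $x_j$ form the set $\conv(\cK_i\cup\cK_i')=\cK_i'$. Let $N\to\infty$ in \eqref{eq:average}.

(b) Choose $P_i^0$ in the relative interior of $\cK_i$. Take $\cT_i=\{P\otimes P_i^0\otimes\upsilon:P\in\cK_i\}$, where $\upsilon$ is uniform. For $j\ge1$, the distributions of $x_j$ form the set $(1-\frac1N)\cK_i+\frac1NP_i^0$. This is a compact subset of the relative interior of $\cK_i$, so it lies in a polytope $\mathcal{P}_i\subseteq\cK_i$. By \eqref{eq:average} and (a),
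\[
V(\bK)-\tfrac1N\le V(\mathcal{P}_1,\dots,\mathcal{P}_n)\le V(\bK).\qedhere
\]
\end{proof}

\subsection{The Representation}
Lemma~\ref{lem:monotone} lets us treat the vertices of polytopes as separate precise scenarios. For these, the argument below recovers a representation of the type found by \citet{wz}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The marginal of $R^\phi$ depends only on the marginal of $R$, and $R^\phi(\chi_A)=\phi(R(\chi_A))$. Hence suprema of elementary rules satisfy M and Z.

Conversely, let $F$ satisfy M and Z, and let $\mathfrak{E}$ be the set of all elementary rules with $E\le F$. Fix a profile $\bR$, a simple gamble $X$ and $\eta>0$. It suffices to find $E\in\mathfrak{E}$ with $E(\bR)(X)\ge F(\bR)(X)-2\eta$, because coherent risk measures that agree on simple gambles are equal.

Let $\bK$ be the law of $(\bR,X)$. By Lemma~\ref{lem:monotone}(b) there are polytopes $\mathcal{P}_i\subseteq\cK_i$ with $V(\mathcal{P}_1,\dots,\mathcal{P}_n)\ge F(\bR)(X)-\eta$. List all their vertices, indexed by $j=1,\dots,k$, and let $i_j$ be the party to which vertex $j$ belongs. For a tuple $Y=(Y_1,\dots,Y_k)$ of simple functions on $([0,1],\mu)$, define
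\[
G(Y)\coloneqq V\Bigl(\bigl(\conv\{(Y_j)_*\mu : i_j=i\}\bigr)_{i=1}^n\Bigr).
\]
Choose $Y^0$ so that the distribution of $Y_j^0$ is vertex $j$. Then $G(Y^0)\ge F(\bR)(X)-\eta$.

The functional $G$ is coherent. Indeed, any two tuples are constant on the cells of a common partition $\tau$ of $[0,1]$. On such tuples, \eqref{eq:V} shows that $G=F_\bQ$, where $\cQ_i=\conv\{\delta_j\otimes\mu|_\tau:i_j=i\}$ is a credal set on $\{1,\dots,k\}\times\tau$.

By the Hahn--Banach theorem there are linear functionals $\nu_j$ with $\sum_j\nu_j(Y_j)\le G(Y)$ for all $Y$, and with equality at $Y^0$. The coherence of $G$ implies that each $\nu_j$ is positive and that the numbers $w_j\coloneqq\nu_j(1)$ sum to one. If $w_j=0$, then $\nu_j=0$, and we omit $j$ from the sums below. Otherwise, for simple $Z$, put
\[
H_j(Z)\coloneqq w_j^{-1}\sup\{\nu_j(Z'):Z'\text{ has the same distribution as }Z\}.
\]
Since $G$ depends only on the separate distributions of its arguments,
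\begin{equation}
\label{eq:H}
\sum_jw_jH_j(Y_j)\le G(Y)\quad\text{for all }Y,\quad\text{with equality at }Y^0.
\end{equation}
If $Z'$ is distributed as $Z_1+Z_2$, then by subdividing its level sets we can write $Z'=Z_1'+Z_2'$ with $(Z_1',Z_2')$ distributed as $(Z_1,Z_2)$. So $H_j$ is subadditive. It is also positively homogeneous, translation equivariant, and nonpositive on nonpositive functions, and hence coherent. Its continuous extension to $L^\infty$ is law invariant, as one sees by rounding to a grid. Theorem~\ref{thm:kusuoka} gives $\phi_j\in\Phi_{0+}$ with $C_{\phi_j,\mu}\le H_j$ and $C_{\phi_j,\mu}(Y_j^0)\ge H_j(Y_j^0)-\eta$.

Let $E$ be the elementary rule \eqref{eq:elementary} with these data. Vertex $j$ lies in $\cK_{i_j}$, so
\[
E(\bR)(X)\ge\sum_jw_jC_{\phi_j,\mu}(Y_j^0)\ge G(Y^0)-\eta\ge F(\bR)(X)-2\eta .
\]
It remains to show that $E\le F$. Take any profile $\bR'$, any simple $X'$, and any $P_j\in\cQ(R'_{i_j})$ for $j=1,\dots,k$. Let $Y_j$ have the distribution of $X'$ under $P_j$. By \eqref{eq:H} and Lemma~\ref{lem:monotone}(a),
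\[
\sum_jw_jC_{\phi_j,P_j}(X')\le G(Y)\le F(\bR')(X').
\]
Taking the supremum over the $P_j$ gives $E(\bR')(X')\le F(\bR')(X')$. This extends to all gambles by continuity.
\end{proof}

\begin{corollary}
\label{cor:general}
Let $m=\infty$ and let $F$ satisfy M and Z.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a probability vector $w$ with $F(\bR)\ge\sum_iw_iR_i$ for all profiles.
\item There is an increasing function $\psi_F$ with $F(\bR)(\chi_A)=\psi_F(\bR(\chi_A))$ for all $\bR$ and $A$.
\item If $\psi_F(p,\dots,p)=p$ for a single $p\in(0,1)$, then $F$ has the form \eqref{eq:main}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take any $E\in\mathfrak{E}$ and use $R^\phi\ge R$. For (b), take $\psi_F(u)=\sup_{E\in\mathfrak{E}}\sum_jw_j\phi_j(u_{i_j})$. In (c), every $\phi_j$ that occurs satisfies $\phi_j(p)=p$, so by concavity it is the identity.
\end{proof}

By (a), no such rule is more precise than a fixed weighted average of the parties. In particular, none can always return a single probability.

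\subsection{Stability}
A rule that violates the axioms only slightly is close to one that satisfies them.

\begin{theorem}
\label{thm:stable}
Let $m=\infty$ and let $F$ satisfy M and U up to $\eps$. There is a coherent risk measure $\rho$ on $\mR^n$ such that
\[
|F(\bR)(X)-\rho(\bR(X))|\le114\,\eps
\]
for every profile and every gamble with $0\le X\le1$.
\end{theorem}
The proof is in Appendix~\ref{app:stable}. We have not tried to optimize the constant, which is the same for every number of parties.

\section{Conditioning}
\label{sec:bayes}
Suppose the parties learn that an event $B$ has occurred. We call a coherent risk measure $R'$ the \emph{update} of $R$ given $B$ if
\[
R'(X)\le0\iff R(\chi_BX)\le0\qquad\text{for all }X.
\]
When $R(\chi_B)>0$, the update exists and equals $\sup\{\E_P[X\mid B]:P\in\cQ(R),\ P(B)>0\}$. For events of positive lower probability this is the generalized Bayes rule of \citet{walley91}. In this section we assume that $\cD$ is closed under updating on such events, as both rich domains of Section~\ref{sec:setting} are.

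\begin{description}[leftmargin=2em]
\item[B.] (Conditioning) If $B$ has positive lower probability under every $R_i$, and each $R_i'$ is the update of $R_i$ given $B$, then $F(\bR')$ is the update of $F(\bR)$ given $B$.
\end{description}

For $1\le\kappa<\infty$, let $v_\kappa(x)\coloneqq\kappa x^+-x^-$, where $x^\pm=\max(\pm x,0)$, and define the \emph{worst-case expectile}
\[
R^{[\kappa]}(X)\coloneqq\min\bigl\{c\in\mR:R\bigl(v_\kappa(X-c)\bigr)\le0\bigr\}.
\]
It is coherent because $v_\kappa$ is increasing and sublinear. It increases with $\kappa$, and $R^{[1]}=R$. We put $R^{[\infty]}\coloneqq\sup_\kappa R^{[\kappa]}$, so that $R^{[\infty]}(X)\le0$ if and only if $R(X^+)=0$. For $R=\E_P$ and finite $\kappa$ we obtain the usual expectile at level $\kappa/(1+\kappa)$ \citep{bellini}, whose envelope is a density ratio neighbourhood of $P$.

\begin{theorem}
\label{thm:bayes}
Let $m=\infty$. A rule satisfies M and B if and only if there are a nonempty set $J$ of parties and numbers $\kappa_i\in[1,\infty]$ such that
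\begin{equation}
\label{eq:bayes}
F(\bR)=\max_{i\in J}R_i^{[\kappa_i]}\qquad\text{for all }\bR.
\end{equation}
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:bayes} is nonpositive at $X$ if and only if $R_i(v_\kappa(X))\le0$ for all $i\in J$ and all finite $\kappa\in[1,\kappa_i]$. It therefore satisfies M. It satisfies B because $v_\kappa(\chi_BX)=\chi_Bv_\kappa(X)$.

Conversely, assume M and B. If $A$ is null for every party, then each $R_i$ is its own update given $A^c$. By B the same holds for $F(\bR)$, which gives $F(\bR)(\chi_A)=0$. So Z holds, and Theorem~\ref{thm:general} provides a set $\mathfrak{E}$. Let $J$ be the set of parties that occur in its members. For $i\in J$, let $\kappa_i$ be the supremum of the ratios $\phi'(0)/\phi'(1)\in[1,\infty]$ of one-sided derivatives, over all terms $R_i^\phi$ that occur.

By concavity and \eqref{eq:choquet},
\[
C_{\phi,P}(X)\le\phi'(0)\,\E_P[X^+]-\phi'(1)\,\E_P[X^-],
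\]
with the convention $\infty\cdot0=0$. Hence $R_i^{[\kappa_i]}(X)\le0$ implies $R_i^\phi(X)\le0$ for every term that occurs. By translation equivariance, $F(\bR)\le\max_{i\in J}R_i^{[\kappa_i]}$.

For the opposite inequality, let $X$ be simple with $F(\bR)(X)\le0$. Let $S$ be its set of values and $\bK$ its law, and fix $\eta\in(0,1)$. On a partition indexed by $S\cup\{*\}$, take a profile $\tilde\bR$ with marginals
\[
\{\alpha P+(1-\alpha)\delta_*:P\in\cK_i,\ \eta\le\alpha\le1\}.
\]
Let $\tilde X$ equal $s$ on cell $s$ and $0$ on cell $*$, and let $B$ be the complement of cell $*$. After updating on $B$, the law of $\tilde X$ is $\bK$. Since $\chi_B\tilde X=\tilde X$, Lemma~\ref{lem:law} and axiom B give $F(\tilde\bR)(\tilde X)\le0$.

Consider any member of $\mathfrak{E}$. The choice $\alpha=\eta$ shows that each of its terms satisfies $\tilde R_i^\phi(\tilde X)\ge-\eta\|X\|_\infty$. A term with weight $w$ therefore satisfies $w\tilde R_i^\phi(\tilde X)\le\eta\|X\|_\infty$. Letting $\eta\to0$, we find for all $P\in\cQ(R_i)$ and $\alpha\in(0,1]$ that
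\[
\int_0^\infty\phi\bigl(\alpha P(X>t)\bigr)\,dt\le\int_0^\infty\Bigl[1-\phi\bigl(1-\alpha P(X\le-t)\bigr)\Bigr]dt .
\]
Dividing by $\alpha$ and letting $\alpha\to0$ gives $\phi'(0)\E_P[X^+]\le\phi'(1)\E_P[X^-]$. This holds for every term that occurs, so $\kappa\E_P[X^+]\le\E_P[X^-]$ for all finite $\kappa\le\kappa_i$. That is, $R_i^{[\kappa_i]}(X)\le0$ for all $i\in J$. Translation equivariance and uniform approximation give \eqref{eq:bayes}.
\end{proof}

A rule is \emph{symmetric} if it is unchanged when the parties are permuted.

\begin{corollary}
\label{cor:max}
Let $m=\infty$. The rules that satisfy M, U and B are exactly $F(\bR)=\max_{i\in J}R_i$ for nonempty $J$. The only symmetric one is $F(\bR)=\max_{1\le i\le n}R_i$.
\end{corollary}

\begin{proof}
If $A$ has precise probability $\frac12$ under $R$ and $\kappa>1$, then $R^{[\kappa]}(\chi_A)>\frac12$. So U holds exactly when all $\kappa_i$ equal $1$. If party $i$ is certain of $A$ and all others are certain of $A^c$, then $F(\bR)(\chi_A)=1$ exactly when $i\in J$. Symmetry therefore forces $J$ to contain every party.
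\end{proof}

\section{Implications and Examples}
\label{sec:implications}
We return to the setting of \citet{fw}, with gambles in $L^\infty([0,1],\mu)$, and take a rich domain that contains the law invariant coherent risk measures. The \emph{fundamental function} of such a risk measure is $\phi(t)=R(\chi_{[0,t]})$.

\begin{corollary}
\label{cor:spectral}
Let $F$ satisfy M and U, with $\rho$ as in Theorem~\ref{thm:main}. If the $R_i$ are law invariant with fundamental functions $\phi_i$, then $F(\bR)$ is law invariant with fundamental function $\rho(\phi_1,\dots,\phi_n)$. The rule maps all profiles of spectral risk measures $C_{\phi_i,\mu}$ to spectral risk measures if and only if it is a weighted average.
\end{corollary}

\begin{proof}
The first claim is immediate from \eqref{eq:main}, and averages of spectral risk measures are spectral. For the converse, let $u,v\in\mR^n$ be small. The piecewise linear function $\phi_i$ through $(0,0)$, $(\frac13,\frac59+u_i)$, $(\frac23,\frac89+v_i)$ and $(1,1)$ belongs to $\Phi_{0+}$. Every spectral risk measure is additive on the pair $\chi_{[0,1/3]},\chi_{[0,2/3]}$. If $F(\bR)$ is spectral, it follows that $\rho(u+v)=\rho(u)+\rho(v)$. By homogeneity, $\rho$ is linear.
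\end{proof}

\begin{example}
Fr\"ohlich and Williamson propose to combine two spectral risk measures by combining their fundamental functions pointwise, for instance to $\sqrt{\phi_1\phi_2}$ or $\min(\phi_1,\phi_2)$. On the domain of spectral risk measures with base measure $\mu$, these rules satisfy M and U, because the marginal of a spectral risk measure is determined by its values on unions of cells. So richness cannot be dropped from Theorem~\ref{thm:main}. By Corollary~\ref{cor:spectral}, neither rule extends to a rich domain without violating M or U.
\end{example}

\begin{example}
For two parties, the credal set of $\rho$ is an interval. The symmetric rules that satisfy M and U are therefore
\[
F(R_1,R_2)=(1-\beta)\,\frac{R_1+R_2}2+\beta\max(R_1,R_2),\qquad0\le\beta\le1 .
\]
Interpolation leaves the two parties to agree on a quasiconcave function. On a rich domain they have to agree on one number, and conditioning sets that number to $1$.
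\end{example}

\begin{example}
Let the parties be subgroups with data distributions $P_1,\dots,P_n$, and let $X$ be the loss of a model. By Remark~\ref{rem:precise}, the only coherent objectives that satisfy M and U are $\rho(\E_{P_1}[X],\dots,\E_{P_n}[X])$. These are the objectives on subgroup risks studied by \citet{wm}. The choice $\rho=\max$ gives the worst-group objective used by \citet{sagawa}.
\end{example}

\begin{example}
For $R=\E_\mu$ and finite $\kappa$, the expectile $R^{[\kappa]}$ has fundamental function $\kappa t/(1+(\kappa-1)t)$. It is the smallest law invariant coherent risk measure with this fundamental function \citep{delbaen}, which Fr\"ohlich and Williamson call the positive translation equivariant Marcinkiewicz norm. Both ends of their stratification thus appear in our results. The largest members of the strata generate all rules in Theorem~\ref{thm:general}, and the smallest members of these particular strata generate the rules that commute with conditioning.
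\end{example}

\section{Conclusion}
Fr\"ohlich and Williamson observed that choosing a combination rule resembles choosing a risk measure. Under marginalization and unanimity the two choices coincide: a rule is a coherent risk measure on the set of parties. If unanimity is weakened to zero preservation, the only additional freedom is spectral risk aversion. If conditioning and symmetry are imposed as well as unanimity, a single rule remains.

Our results need the parties to be free to disagree about probabilities. We have not classified the rules that are defined only on law invariant risk measures with one base measure, nor the rules on finite spaces that satisfy only M and Z.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
On a finite space, M holds trivially for the finest partition.

(a) Let $m=3$. For a profile $(R_1,R_2)$, put
\[
u(A)\coloneqq R_1(\chi_A),\qquad v(A)\coloneqq\max\{R_1(\chi_A),R_2(\chi_A)\},\qquad g(A)\coloneqq\min\{v(A),\,u(A)+\tfrac12\}.
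\]
Then $g$ is a normalized monotone set function with $u\le g\le v$. We claim that it is submodular. If $A$ and $B$ are incomparable events on three states, then they are disjoint or they cover $\Omega$. Hence $\chi_A+\chi_B=\chi_D+c$ for an event $D$ and some $c\in\{0,1\}$, and submodularity reads
\[
g(D)+c\le g(A)+g(B).
\]
Both $u$ and $v$ satisfy this inequality, being upper probabilities of coherent risk measures. If $g=v$ at $A$ and at $B$, the claim follows from $g(D)\le v(D)$. Otherwise
\[
g(A)+g(B)\ge u(A)+u(B)+\tfrac12\ge u(D)+\tfrac12+c\ge g(D)+c.
\]

Let $F(R_1,R_2)$ be the Choquet integral of $g$ if $R_1\ne R_2$, and let $F(R,R)=R$. In both cases the output is coherent with upper probability $g$. This gives U, and it gives M because a marginal on two cells is determined by upper probabilities. If $\bR(\chi_A)=(0,t)$, then $F(\bR)(\chi_A)=\min(t,\frac12)$, which is not homogeneous in $t$.

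(b) For a coherent $R$ on $\mR^m$, put
\[
\hat R(X)\coloneqq\max\{\E_P[X]:\E_P[Y]\le R(Y)\text{ for all }Y\text{ with fewer than }m\text{ values}\}.
\]
This is coherent and agrees with $R$ on gambles with fewer than $m$ values. Let $F(R_1,R_2)=\hat R_1$ if $R_1\ne R_2$, and let $F(R,R)=R$. Then M and U hold, and $\rho(u)=u_1$.

Let the envelope of $R_1$ be a Euclidean ball of radius $r$ within the relative interior of the simplex, centred at the uniform vector $P_0$. Let $X$ have $m$ values, and normalize it to have sum zero and Euclidean length one, so that $R_1(X)=r$. By compactness there is $c<1$ such that $\langle X,Y\rangle\le c$ for every similarly normalized $Y$ with fewer than $m$ values. For $r'>r$ close enough to $r$, the probability vector $P_0+r'X$ is therefore admissible in the definition of $\hat R_1$. Thus $\hat R_1(X)\ge r'>R_1(X)$, and \eqref{eq:main} fails whenever $R_2\ne R_1$. \qed

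\subsection{Proof of Theorem~\ref{thm:stable}}
\label{app:stable}
Let $h(l,u)\coloneqq V(\bK)$, where $\cK_i$ consists of the Bernoulli distributions with parameter in $[l_i,u_i]$. Since U holds up to $\eps$, we have $h(\frac12,\frac12)\le\frac12+\eps$.

Let $\bQ$ be a tuple of credal sets on a finite set $S$. Let $x\in[0,1]^S$ have rational entries with common denominator $N$, and let $[l_i,u_i]$ be the range of its mean over $\cQ_i$. We first show that
\begin{equation}
\label{eq:bern}
V(x_*\bQ)-14\eps\le h(l,u)\le V(x_*\bQ)+58\eps .
\end{equation}
On $S\times\{0,\dots,N-1\}$, let $\cT_i=\{P\otimes\upsilon:P\in\cQ_i\}$ with $\upsilon$ uniform. Let $y_j(s,k)$ be the indicator of $(k+j)\bmod N<Nx_s$, for $0\le j<N$. Each $y_j$ has the Bernoulli law with intervals $[l_i,u_i]$, and the average of the $y_j$ is $\bar x(s,k)\coloneqq x_s$. Convexity of $F_\bT$ and two applications of \eqref{eq:V} give the first inequality in \eqref{eq:bern}.

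The gamble $z\coloneqq(y_0-\bar x+1)/2$ has rational values in $[0,1]$ and mean $\frac12$ under every member of every $\cT_i$. By \eqref{eq:V} and the first inequality, applied to $z$,
\[
F_\bT(z)\le h(\tfrac12,\tfrac12)+21\eps\le\tfrac12+22\eps .
\]
Hence $F_\bT(y_0)\le F_\bT(\bar x)+44\eps$. Two more applications of \eqref{eq:V} give the second inequality in \eqref{eq:bern}.

Define $\rho\coloneqq F_{(\{\delta_1\},\dots,\{\delta_n\})}$, which is a coherent risk measure on $\mR^n$. For rational $u\in[0,1]^n$, inequalities \eqref{eq:V} and \eqref{eq:bern} give
\[
\rho(u)-21\eps\le h(u,u)\le\rho(u)+65\eps .
\]
The credal sets in step (i) of Proposition~\ref{prop:events}, together with \eqref{eq:V}, show that $h(l,u)\le h(l',u')+14\eps$ whenever $l\le l'$ and $u\le u'$. Lemma~\ref{lem:monotone}(a) gives $h(u,u)\le h(l,u)+14\eps$. Approximating $u$ by rational vectors from above and from below, we obtain for all $0\le l\le u\le1$
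\[
\rho(u)-49\eps\le h(l,u)\le\rho(u)+79\eps .
\]
Combining this with \eqref{eq:bern} and Lemma~\ref{lem:law} yields
\[
\rho(\bR(X))-114\eps\le F(\bR)(X)\le\rho(\bR(X))+100\eps
\]
for every simple $X$ with rational values in $[0,1]$. Such gambles are uniformly dense among all gambles with values in $[0,1]$. \qed

\end{document}
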